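# Portfolio insurance without a known horizon

Claude

*Autonomous unpublished manuscript*

## The exact price of stochastic dominance at every date

### Abstract

El Karoui and Meziou showed that, among the martingales with a given initial value that dominate a floor, one is preferred at the terminal date by all risk-averse investors. We determine what it costs to extend this to investors who leave earlier. For every nonnegative floor of class $(\mathcal D)$, a single martingale above the floor, started from $(1+1/e)x$, dominates in the increasing concave order, at every deterministic date, all martingales above the floor started from $x$. For $n$ prescribed dates the factor is $1+(1-1/n)^n$. Neither constant can be lowered, even over bounded continuous floors in a Brownian filtration. If dates are replaced by stopping times, the best factor is $2$.

**Key words:** Increasing concave order, American guarantee, Unknown horizon, Max-Plus decomposition, Sharp inequalities.

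## 1 Introduction

A fund offers an American guarantee because its clients may withdraw at any date. Its manager therefore usually knows neither their utility functions nor their horizons.

El Karoui and Meziou [EKM06, EKM08] removed the first difficulty. After a change of numéraire, portfolios are martingales, and the martingale of the Max-Plus decomposition of the floor has the best terminal value for all concave utilities at once. Carraro, El Karoui and Obłój [CEO12] obtained a similar optimality result under a constraint on the law of the maximum.

These results concern one horizon, and the Max-Plus decomposition does not in general restrict to shorter intervals [EKM08, Remark 2.10]. Optimal portfolios also depend on the horizon under drawdown constraints, where Kardaras, Obłój and Platen [KOP17] recover optimality asymptotically and at special stopping times. Another approach is to specify a utility function and a model for the exit time [BEJM08]. To our knowledge, the cost of specifying neither under an American guarantee has not been determined.

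We measure this cost in initial capital. We ask how much a single guaranteed fund needs so that every client, whatever her utility and her exit date, does at least as well as with a guaranteed fund of capital $x$ designed for her alone. A capital of $2x$ is enough, since $x$ can be kept aside. The Max-Plus martingale needs that much in the worst case. We prove that the exact answer is $(1+1/e)x$, and $(1+(1-1/n)^n)x$ for $n$ dates. For nonnegative floors and a deterministic horizon, the existence theorem of [EKM06] is the case $n=1$.

The numbers $(1-1/n)^n$ and $1/e$ also occur in the additive prophet inequalities of Hill and Kertz [HK83], and the geometric levels in our example follow the pattern of their extremal sequences. The upper bound needs a different argument, since the optimal wealths are unbounded and must be matched at all levels simultaneously.

Section 2 states the problem, treats the example that gives the lower bounds, and proves the main result. It also identifies the sets of maturities and strikes on which no extra capital is needed. Section 3 returns to portfolio insurance with power utilities.

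## 2 Martingale problem with several horizons

### 2.1 Framework

Let $(\mathcal F_t)_{t\in[0,T]}$ satisfy the usual conditions, with $\mathcal F_0$ trivial. The horizon $T$ is deterministic and may be infinite, in which case terminal values are limits. Quasi-left-continuity is not required.

A *floor* is a nonnegative càdlàg supermartingale $Z$ of class $(\mathcal D)$. We write $M^Z=Z+A$ for its Doob–Meyer martingale. For $y\ge Z_0$, set
$$\mathcal M(y)=\{M \text{ uniformly integrable martingale}:\ M_0=y,\ M_t\ge Z_t\ \ \forall t\in[0,T]\}.$$
A reference capital $x\ge Z_0$, with $x>0$, is fixed throughout.

### 2.2 Stochastic dominance on a set of dates

For nonnegative integrable variables, $X\le_{icv}Y$ means that $\mathbf E u(X)\le \mathbf E u(Y)$ for every nondecreasing concave $u$. Equivalently [SS94],
$$\mathbf E[X\wedge m]\le \mathbf E[Y\wedge m]\qquad\text{for all } m\ge0 .$$
In particular, if $X\ge \ell$ for a constant $\ell$ and $X\le_{icv}Y$, then $Y\ge \ell$ almost surely.

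**Definition 2.1.** A martingale $M\in\mathcal M(y)$ is *universal on* $\mathcal T\subset(0,T]$ if $N_t\le_{icv}M_t$ for all $t\in\mathcal T$ and all $N\in\mathcal M(x)$.

We shall test universality against American Call prices. With $\sigma$ ranging over stopping times, put
$$C_t(m)=(x-m)^+\vee\sup_{\sigma\le t}\mathbf E(Z_\sigma-m)^+ .$$
By Jensen's inequality,
$$\mathbf E(N_t-m)^+\ge C_t(m)\qquad\text{for all }N\in\mathcal M(x).\tag{1}$$
Since $a\wedge m=a-(a-m)^+$, a martingale $M\in\mathcal M(y)$ is universal on $\mathcal T$ as soon as
$$\mathbf E(M_t-m)^+\le C_t(m)+y-x\qquad\text{for all } t\in\mathcal T,\ m\ge0.\tag{2}$$

### 2.3 Resolution of the problem

Set $\kappa_n=(1-1/n)^n$. This sequence increases from $\kappa_1=0$ to $1/e$.

#### 2.3.1 Lower bound in a particular case

Let the filtration be generated by a Brownian motion $W$. Fix $n\ge2$, finite dates $0<t_1<\dots<t_n\le T$, and parameters $r,\theta\in(0,1)$. Put $t_0=t_1/2$, $q_0=0$, and
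$$q_i=\theta r^{n-i},\qquad \delta=q_1,\qquad \ell_i=\delta/q_i=r^{i-1}\qquad(1\le i\le n).$$
Choose events $B_i$, depending only on $W_{t_i}-W_{t_{i-1}}$, with probability $(1-q_i)/(1-q_{i-1})$. The events $A_i=(B_1\cap\dots\cap B_i)^c$ increase, and $\mathbf P(A_i)=q_i$. Let $D_i=A_i\setminus A_{i-1}$, with $A_0=\emptyset$. Define
$$Y_s=\frac{1-\delta}{1-\theta}\,\mathbf P(A_n^c\mid\mathcal F_s),\qquad Z_s=Y_s+\delta\,(1-s/t_0)^+ .\tag{3}$$
This floor is bounded and continuous, with $Z_0=1$. We take $x=1$.

The floor releases the amount $\delta$ early. A client leaving at $t_i$ wants this amount spread over $A_i$, and these wishes conflict.

**Proposition 2.1.**

1. *The martingale $N^i_s=Y_s+\ell_i\mathbf P(A_i\mid\mathcal F_s)$ belongs to $\mathcal M(1)$, and $N^i_{t_i}\ge\ell_i$.*
2. *Let $\beta>0$. If a martingale $M\ge Z$ satisfies $\mathbf E[M_{t_i}\mid D_i]\ge\beta\ell_i$ for all $i$, then*
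$$M_0\ge1-\delta+\beta\delta\big(1+(n-1)(1-r)\big).\tag{4}$$

*Proof.* 1. We have $N^i=1\ge Z$ on $[0,t_0]$, and $N^i\ge Y=Z$ afterwards. At time $t_i$, $N^i$ equals $\ell_i$ on $A_i$, and it equals $(1-\delta)/(1-q_i)\ge1$ on $A_i^c$.

2\. Since $D_i\in\mathcal F_{t_i}$,
$$M_0=\sum_{i=1}^n\mathbf E[M_{t_i};D_i]+\mathbf E[M_{t_n};A_n^c]\ge\beta\sum_{i=1}^n\ell_i(q_i-q_{i-1})+1-\delta .$$
The first term of the last sum is $\delta$, and each of the others is $\delta(1-r)$. $\square$

A martingale that is universal on $\{t_1,\dots,t_n\}$ satisfies $M_{t_i}\ge\ell_i$ for all $i$. Taking $\beta=1$ and $r=1-1/n$ in (4) gives
$$M_0\ge1+\theta\kappa_n.\tag{5}$$

**Remark 2.1.** Giving more capital to the Max-Plus martingale does not reach this bound. Take $T=t_n$ and $1\le y<1-\delta+\theta$, so that $a=(y-1+\delta)/\theta<1$. The variable $\xi=Y_T\vee a=Y_T+a\mathbf 1_{A_n}$ closes a martingale of $\mathcal M(y)$. For $M\in\mathcal M(y)$ and concave $u$, the constraint $M_T\ge Y_T$ gives
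$$u(M_T)\le u(\xi)+u'(a)(M_T-\xi).$$
Hence $\xi$ is the terminal optimum, and it is unique, as one sees by taking $u$ strictly concave. At time $t_1$ its martingale equals $a<\ell_1$ on $A_1$, so it is not universal. The threshold $1-\delta+\theta$ can be arbitrarily close to $2$, already for $n=2$.

#### 2.3.2 Main result

**Theorem 2.1.** *Let $Z$ be a floor, and let $x\ge Z_0$, $x>0$.*

1. *For any set of $n$ dates in $(0,T]$, some martingale of $\mathcal M((1+\kappa_n)x)$ is universal on that set.*
2. *Some martingale of $\mathcal M((1+1/e)x)$ is universal on $(0,T]$.*
3. *In a Brownian filtration, neither factor can be replaced by a smaller one valid for all bounded continuous floors. In 1, this holds for every choice of $n$ finite dates.*

*Proof.* Assertion 3 is trivial for $n=1$. Otherwise it follows from (5) by letting $\theta\uparrow1$ and, for the factor $1+1/e$, $n\to\infty$.

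For the upper bounds we first work on a finite time grid. For each wealth level $m$, we combine the optimal martingales of the $n$ horizons into a supermartingale that serves all of them up to level $m$. We then build one martingale whose upper tails are controlled by all these supermartingales.

**Step 1. Max-Plus decompositions on a grid.** Fix a finite grid that contains $0$ and the dates $t_1<\dots<t_n$, and ends at $t_n$. Write $s\pm1$ for the neighbours of a grid point $s$. Replace $Z_0$ by $x$, which preserves the supermartingale property. Since $\mathcal F_0$ is trivial, we still have $\mathbf E(Z_\sigma-m)^+\le C_t(m)$ for every grid stopping time $\sigma\le t$.

For a grid point $t$ and $m\ge0$, consider the Snell envelope of $Z\vee m$ with horizon $t$:
$$Z^t_t(m)=Z_t\vee m,\qquad Z^t_s(m)=Z_s\vee\mathbf E[Z^t_{s+1}(m)\mid\mathcal F_s]\quad(s<t).\tag{6}$$
It is nondecreasing in $t$, it dominates $Z_s\vee m$, and $Z^t_s(0)=Z_s$. Starting from rational $m$, choose versions of the envelope and of the conditional expectation in (6) that are nondecreasing and $1$-Lipschitz in $m$. An $\mathcal F_s$-measurable variable may then be substituted for $m$.

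The next lemma is the discrete form of the construction in [EKM08], which builds on [BEK04]. We include the proof because we need to compare different horizons.

**Lemma 1.** *For each grid point $t$ there are a nonnegative, nondecreasing, adapted process $\Lambda^t$ and a martingale $M^{\perp,t}$, both defined up to $t$, such that:*

- *(i) $M^{\perp,t}_0=x$, $\ M^{\perp,t}\ge Z\vee\Lambda^t$, and $M^{\perp,t}_t=\Lambda^t_t$;*
- *(ii) $M^{\perp,t}_s=Z_s$ on $\{\Lambda^t_s>\Lambda^t_{s-1}\}$;*
- *(iii) $\Lambda^t_s\ge\Lambda^{t'}_s$ whenever $s\le t\le t'$;*
- *(iv) $\mathbf E(M^{\perp,t}_t-m)^+\le C_t(m)$ for all $m\ge0$.*

*Proof of the lemma.* Set
$$L^t_s=\max\{m\ge0:Z^t_s(m)=Z_s\}\in[0,Z_s],\qquad\Lambda^t_s=\max_{v\le s}L^t_v,\qquad M^{\perp,t}_s=Z^t_s(\Lambda^t_s).$$
Properties (i) and (ii) follow from these definitions and from $L^t_t=Z_t$. Property (iii) follows from the monotonicity of (6) in $t$.

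The function $Z^t_{s+1}(\cdot)$ is constant on $[0,L^t_{s+1}]$, so $M^{\perp,t}_{s+1}=Z^t_{s+1}(\Lambda^t_s)$. For $m>L^t_s$, equation (6) gives $Z^t_s(m)=\mathbf E[Z^t_{s+1}(m)\mid\mathcal F_s]$. By continuity this also holds for $m=L^t_s$. Substituting $m=\Lambda^t_s$ proves the martingale property.

For (iv), let $\sigma=\min\{s:\Lambda^t_s>m\}$. Then $\{\sigma\le t\}=\{M^{\perp,t}_t>m\}$, and $M^{\perp,t}_\sigma=Z_\sigma$ on this event. Hence
$$\mathbf E(M^{\perp,t}_t-m)^+=\mathbf E[Z_\sigma-m;\sigma\le t]\le C_t(m).\qquad\square$$

From now on, write $\Lambda^j=\Lambda^{t_j}$, $M^j=M^{\perp,t_j}$ and $\xi_j=M^j_{t_j}$. Extend $M^j$ by $M^j_s=Z_s$ for $s>t_j$. Each $M^j$ is then a supermartingale dominating $Z$ on the whole grid.

**Step 2. Combining the horizons.** The weight placed on $M^j$ can be increased at no cost when $M^j$ touches the floor. This is a discrete version of the balayage argument behind Azéma–Yor processes (see [CEO12]).

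**Lemma 2.** *Let $w^1,\dots,w^n$ be nonnegative adapted processes with $\sum_jw^j\le1$. Assume that $w^j_s\le w^j_{s-1}$ on $\{M^j_s>Z_s\}$. Then $Z+\sum_jw^j(M^j-Z)$ is a supermartingale started from $x$.*

*Proof of the lemma.* The value of this process at time $s$ is at most
$$\Big(1-\sum_jw^j_{s-1}\Big)Z_s+\sum_jw^j_{s-1}M^j_s .$$
The coefficients are nonnegative and $\mathcal F_{s-1}$-measurable, so it suffices to condition on $\mathcal F_{s-1}$. $\square$

In the rest of this step and in Step 3, assume $n\ge2$ and write $\kappa=\kappa_n$.

**Lemma 3.** *For every $m>0$ there is a supermartingale $F^m$ such that $F^m_{t_n}\ge\xi_n$ and, for every $k\le n$,*
$$F^m_{t_k}\ge\xi_k\wedge m,\qquad \mathbf E(F^m_{t_k}-m)^+\le\mathbf E(\xi_k-m)^++\kappa x.\tag{7}$$

*Proof of the lemma.* Let $c=\kappa m$ and $\lambda^{n+1}\equiv c$. For $s\le t_j$, define
$$\lambda^j_s=c\vee(\Lambda^j_s\wedge m),\qquad\pi^j_s=1-\frac{\lambda^{j+1}_s}{\lambda^j_s},\qquad\rho^j_s=\frac c{\lambda^j_s}-\kappa .$$
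Set $\pi^j_s=0$ for $s>t_j$, and $\eta_s=\kappa\mathbf 1_{\{\Lambda^n_s>m\}}$. These quantities are nonnegative, by (iii) and because $\lambda^j\le m$. We claim that
$$\sum_{j\ge k}\pi^j_s+\eta_s+\rho^k_s\le1\qquad\text{for } s\le t_k.\tag{8}$$

If $\Lambda^n_s>m$, then $\lambda^k_s=\dots=\lambda^n_s=m$, and the left side equals $(1-\kappa)+\kappa+0=1$.

Otherwise $\eta_s=0$. Put $z=(c/\lambda^k_s)^{1/n}\in[1-1/n,1]$. The ratios $\lambda^{j+1}_s/\lambda^j_s$ for $k\le j\le n$, together with $k-1$ ones, are $n$ numbers with product $z^n$. By the arithmetic–geometric mean inequality, the left side of (8) is at most
$$n(1-z)+z^n-\kappa .$$
This function is nonincreasing on $[0,1]$ and equals $1$ at $z=1-1/n$. This proves (8).

Now define
$$F^m=c+Z+\sum_{j=1}^n\pi^j(M^j-Z)+\eta(M^n-Z),$$
and, up to time $t_k$,
$$G^k=c+Z+\sum_{j\ge k}\pi^j(M^j-Z)+\eta(M^n-Z)+\rho^k(M^k-Z).$$
In both processes the weights sum to at most one. For $G^k$ this is (8). For $F^m$ at time $s$, apply (8) with the least $k$ such that $t_k\ge s$.

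On $\{M^j_s>Z_s\}$, property (ii) gives $\Lambda^j_s=\Lambda^j_{s-1}$. On that event $\lambda^j$ and $\rho^j$ do not move, and neither does $\eta$ if $j=n$. Since $\lambda^{j+1}$ is nondecreasing, $\pi^j$ does not increase. By Lemma 2, $F^m$ and $G^k$ are supermartingales started from $c+x$.

If $\pi^j_s>0$, then $\lambda^j_s>c$, so $\lambda^j_s\le\Lambda^j_s\le M^j_s$. Therefore
$$\pi^j_sM^j_s\ge\lambda^j_s-\lambda^{j+1}_s\qquad\text{for all } s\le t_j .$$
Write $F^m-c$ and $G^k-c$ as convex combinations of $Z$ and the $M^j$. Dropping nonnegative terms and telescoping, we obtain
$$F^m_{t_k}\ge\lambda^k_{t_k}\ge\xi_k\wedge m,\qquad G^k_{t_k}\ge\psi_k:=\lambda^k_{t_k}+\rho^k_{t_k}\xi_k .$$
On $\{\xi_n>m\}$ we have $\pi^n_{t_n}+\eta_{t_n}=1$, so $F^m_{t_n}=c+\xi_n$. Thus $F^m_{t_n}\ge\xi_n$ everywhere.

It remains to bound the upper tail. Checking the cases $\xi_k\le c$, $\ c<\xi_k\le m$ and $\xi_k>m$ gives
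$$\psi_k=c+(1-\kappa)(\xi_k\wedge m)\le m .$$
Also $F^m_{t_k}\le G^k_{t_k}$, because $\pi^j_{t_k}=0$ for $j<k$. Hence $(F^m_{t_k}-m)^+\le G^k_{t_k}-\psi_k$. Taking expectations and using $\mathbf E\xi_k=x$,
$$\mathbf E(F^m_{t_k}-m)^+\le x-(1-\kappa)\mathbf E[\xi_k\wedge m]=\mathbf E(\xi_k-m)^++\kappa\,\mathbf E[\xi_k\wedge m].$$
The last term is at most $\kappa x$. $\square$

**Step 3. One martingale for all levels.** Fix $y\ge(1+\kappa)x$. For $b\ge0$, define $U^b$ backwards by $U^b_{t_n}=\xi_n$ and
$$U^b_s=\begin{cases}\mathbf E[U^b_{s+1}\mid\mathcal F_s]\vee(\xi_k\wedge b)&\text{if } s=t_k,\ k<n,\\[2pt] \mathbf E[U^b_{s+1}\mid\mathcal F_s]&\text{otherwise.}\end{cases}$$
This process has three properties.

- It is a supermartingale, and $U^b\ge M^n\ge Z$.
- The process $U^b\vee b$ is a submartingale, since $U^b_s\vee b=\mathbf E[U^b_{s+1}\mid\mathcal F_s]\vee b$.
- For every positive $m\ge b$, we have $U^b\le F^m$, by Lemma 3 and backward induction.

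The function $b\mapsto U^b_0\vee b$ is continuous, equals $x$ at $0$, and tends to infinity. Choose $b>0$ with $U^b_0\vee b=y$, and write $U=U^b$.

There is a martingale $M$ with $M_0=y$ and
$$U\le M\le U\vee b.\tag{9}$$
Indeed, suppose that (9) holds at time $s$. The first two properties give
$$\mathbf E[U_{s+1}\mid\mathcal F_s]\le M_s\le\mathbf E[U_{s+1}\vee b\mid\mathcal F_s].$$
So there is an $\mathcal F_s$-measurable $a_s\in[0,1]$ for which $M_{s+1}=U_{s+1}+a_s(b-U_{s+1})^+$ has conditional mean $M_s$.

If $m\le b$, then $M_{t_k}\wedge m\ge\xi_k\wedge m$, and therefore
$$\mathbf E(M_{t_k}-m)^+\le\mathbf E(\xi_k-m)^++y-x.\tag{10}$$
If $m\ge b$, then (9) and the third property give
$$(M_{t_k}-m)^+=(U_{t_k}-m)^+\le(F^m_{t_k}-m)^+,$$
and (10) follows from (7).

By (iv), $M$ satisfies (2) at $t_1,\dots,t_n$. It also dominates $Z$ on the grid. Finally $M_{t_n}\le\xi_n\vee y$, so
$$\mathbf E(M_{t_n}-m)^+\le C_{t_n}(m)\qquad\text{for } m\ge y.\tag{11}$$
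When $n=1$ and $y=x$, the martingale $M^1$ has all these properties.

**Step 4. Continuous time.** For assertion 1, let $\mathcal T=\{t_1,\dots,t_n\}$ and $y=(1+\kappa_n)x$. For assertion 2, let $\mathcal T=(0,T]$ and $y=(1+1/e)x$. Put $T'=\max\mathcal T$ and
$$\mathcal K=\{\xi\in L^1_+(\mathcal F_{T'}):\ \mathbf E\xi=y,\ \ \mathbf E(\xi-m)^+\le C_{T'}(m)\ \ \forall m\ge y\}.$$
For $m\ge x$ we have $C_{T'}(m)\le\mathbf E(M^Z_T-m)^+$, which tends to $0$ as $m\to\infty$. Thus $\mathcal K$ is uniformly integrable. It is also convex and closed, hence weakly compact by the Dunford–Pettis theorem.

Consider the following conditions on $\xi\in\mathcal K$:
$$\mathbf E[\xi\mid\mathcal F_s]\ge Z_s\quad(s\le T'),$$
$$\mathbf E\big(\mathbf E[\xi\mid\mathcal F_t]-m\big)^+\le C_t(m)+y-x\quad(t\in\mathcal T,\ m\ge0).$$
Each defines a closed convex set, which is therefore weakly closed. Any finite number of them can be met in $\mathcal K$: apply Step 3 and (11) on a grid containing the times involved, with last date $T'$. For assertion 2 this uses $\kappa_n\le1/e$.

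By compactness, some $\xi$ meets all the conditions. The càdlàg martingale $M_s=\mathbf E[\xi\mid\mathcal F_s]$ dominates $Z$ on $[0,T']$ and satisfies (2). For $s>T'$, set $M_s=M_{T'}+M^Z_s-M^Z_{T'}$, which is at least $Z_s$. The theorem is proved. $\square$

**Remark 2.2.** By integration, the martingale of assertion 2 also satisfies $N_\tau\le_{icv}M_\tau$ for every $N\in\mathcal M(x)$ and every exit time $\tau\le T$ independent of $\mathcal F_T$, whatever its law.

The next result shows what happens if no extra capital is allowed, or if the exit time may depend on the market.

**Proposition 2.2.**

1. *For any $n$ dates, some $M\in\mathcal M(x)$ satisfies $\frac1nN_t\le_{icv}M_t$ at these dates for all $N\in\mathcal M(x)$.*
2. *Some $M\in\mathcal M(2x)$ satisfies $N_\tau\le_{icv}M_\tau$ for all stopping times $\tau\le T$ and all $N\in\mathcal M(x)$.*

*The constants $1/n$ and $2$ are the best possible over bounded continuous Brownian floors.*

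*Proof.* 1. Average the $n$ martingales given by Theorem 2.1 for the single dates. They are nonnegative, so the average is at least $1/n$ times each of them.

Conversely, suppose that a factor $\beta$ can replace $1/n$. If $n=1$, comparing means gives $\beta\le1$. If $n\ge2$, then (4) with $M_0=1$ gives $\beta\le1/(1+(n-1)(1-r))$. Let $r\downarrow0$.

2\. The martingale $M^Z-Z_0+2x$ dominates both $Z$ and $x$, and $N_\tau\le_{icv}x$ by Jensen's inequality.

For sharpness, fix finite dates $0<t_0<t_1<t_2\le T$, an integer $p\ge2$, and $\delta=1/p$. Use $W_{t_1}-W_{t_0}$ to partition $\Omega$ into events $R_1,\dots,R_p$ of probability $\delta$. Use $W_{t_2}-W_{t_1}$ to define an event $A$ of probability $\theta$. Define $Y$ and $Z$ by (3), with $A$ in place of $A_n$, and take $x=1$.

Let $\tau_j=t_2$ on $R_j$ and $\tau_j=t_1$ elsewhere. The martingale $Y_s+\mathbf P(R_j\mid\mathcal F_s)$ belongs to $\mathcal M(1)$ and is at least $1-\delta$ at time $\tau_j$. So a martingale $M\ge Z$ with the dominance property in 2 satisfies $M_{t_2}\ge1-\delta$ on every $R_j$, that is, almost surely. Consequently
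$$M_0\ge(1-\delta)\mathbf P(A)+\mathbf E[Y_{t_2};A^c]=(1-\delta)(1+\theta).$$
Let $p\to\infty$ and $\theta\uparrow1$. $\square$

#### 2.3.3 Application to American options

The Max-Plus martingale achieves equality in (1) for all strikes at one maturity. We now show that the same can be done along any nondecreasing curve of maturities and bounded strikes, and that monotonicity is necessary. Call $\Gamma\subset(0,T]\times(0,\infty)$ a *chain* if it contains no two points $(t,m)$ and $(t',m')$ with $t<t'$ and $m>m'$.

**Proposition 2.3.** *Let $\Gamma$ be a chain whose strikes at maturities $t<T$ are bounded. For every floor, some $M\in\mathcal M(x)$ satisfies*
$$\mathbf E(M_t-m)^+=C_t(m)\qquad\text{for all }(t,m)\in\Gamma .$$
*Conversely, let $0<t<t'\le T$ be finite, and let $m>m'>0$. There is a bounded continuous Brownian floor for which, with $x=Z_0$, no $M\in\mathcal M(x)$ achieves equality at both $(t,m)$ and $(t',m')$.*

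*Proof.* Let $m^*$ bound the strikes at maturities $t<T$, and adjoin $\{T\}\times[m^*,\infty)$ to $\Gamma$. The result is still a chain. Take finitely many of its points $(t_1,m_1)\le\dots\le(t_p,m_p)=(T,m^*)$, and a grid containing their dates. We use the notation of Step 1 and construct $M$ forwards from $M_0=x$.

Suppose that $M_s\ge Z_s$ is given. Let $(\gamma(v))_{v\ge0}$ be the path that starts at $Z_{s+1}$, passes linearly through the variables $Z^{t_i}_{s+1}(m_i)$ with $t_i>s$ in order, and then follows $Z^T_{s+1}(m)$ for $m\ge m^*$. We parametrize it deterministically. The chain property makes it nondecreasing.

The function $g(v)=\mathbf E[\gamma(v)\mid\mathcal F_s]$ is continuous and nondecreasing, with $g(0)\le M_s$ and $g(\infty)=\infty$. Let $v^*$ be the first solution of $g(v)=M_s$. It is $\mathcal F_s$-measurable. Set $M_{s+1}=\gamma(v^*)$. This defines a martingale dominating $Z$ on the grid.

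Let $(t,m)$ be one of the chosen points or a point of $\{T\}\times[m^*,\infty)$. For $s<t$ we have $Z^t_{s+1}(m)=\gamma(v)$ for a deterministic $v$. Hence, by (6),
$$\mathbf E[M_{s+1}\vee Z^t_{s+1}(m)\mid\mathcal F_s]=g(v^*\vee v)=M_s\vee Z^t_s(m).$$
It follows that $\mathbf E[M_t\vee m]=Z^t_0(m)\le m+C_t(m)$.

The compactness argument of Step 4 now applies, with $y=x$ and with the tail condition in $\mathcal K$ imposed for $m\ge m^*$. Equality follows from (1).

For the converse, scale so that $m=1$. Use the floor (3) with $n=2$, $(t_1,t_2)=(t,t')$ and $r=m'$. By Proposition 2.1 and (1), $C_{t_i}(\ell_i)=1-\ell_i$. Equality at both points would force $M_{t_i}\ge\ell_i$ for $i=1,2$. Then (4) would give $M_0>1$. $\square$

In particular, for a fixed strike, one martingale reproduces the American Call prices of all maturities as European ones.

## 3 Application to portfolio insurance

### 3.1 A change of numéraire valid for all horizons

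Consider a complete Black–Scholes market on a finite interval $[0,T]$, with constant interest rate $r_0$ and constant risk premium $\vartheta$. The state price density is
$$H_t=\exp(-r_0t-\vartheta W_t-\vartheta^2t/2).$$
A portfolio is a nonnegative process $V$ such that $HV$ is a martingale. Let $u_\alpha(v)=v^{1-\alpha}/(1-\alpha)$, with $\alpha>0$ and $\alpha\ne1$.

Following [EKM06], take as numéraire the unconstrained optimal portfolio
$$S_t=H_t^{-1/\alpha}\big/\mathbf E[H_t^{1-1/\alpha}],$$
and set $d\mathbf Q^S=H_TS_T\,d\mathbf P$. Then $V$ is a portfolio if and only if $V/S$ is a nonnegative $\mathbf Q^S$-martingale. Moreover $S_t^{-\alpha}=k_tH_t$ for a deterministic $k_t>0$. So at every date,
$$\mathbf E\,u_\alpha(V_t)=k_t\,\mathbf E_{\mathbf Q^S}\,u_\alpha(V_t/S_t).\tag{12}$$

### 3.2 One guaranteed fund for all exit dates

**Proposition 3.1.** *Fix $\alpha$. Let $K\ge0$ be a continuous adapted guarantee such that some portfolio with initial value $x>0$ dominates $K$. There is a portfolio $V^*\ge K$ with $V^*_0=(1+1/e)x$ such that, for every $t\le T$,*
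$$\mathbf E\,u_\alpha(V^*_t)\ge\sup\{\mathbf E\,u_\alpha(V_t):\ V\text{ portfolio},\ V\ge K,\ V_0=x\}.\tag{13}$$
*No smaller factor works for all $\alpha$ and $K$, even though $V^*$ may depend on both.*

*Proof.* Under $\mathbf Q^S$, the process $K/S$ is dominated by a martingale started from $x$. Its Snell envelope $Z$ is therefore a floor with $Z_0\le x$. A martingale dominates $K/S$ if and only if it dominates $Z$. Take $V^*=SM$, with $M$ given by Theorem 2.1(2), and use (12).

For sharpness, let $\alpha>1$. By Girsanov's theorem, the filtration is generated by a $\mathbf Q^S$-Brownian motion. Build the floor (3) from it, with $r=1-1/n$, and take $K=SZ$ and $x=1$.

Let $V^*\ge K$ be any portfolio satisfying (13), and put $M=V^*/S$. Comparison with the portfolio $SN^i$ gives $\mathbf E_{\mathbf Q^S}[M_{t_i}^{1-\alpha}]\le\ell_i^{1-\alpha}$. Jensen's inequality on $D_i$ then yields
$$\mathbf E_{\mathbf Q^S}[M_{t_i}\mid D_i]\ge\ell_i\,(q_i-q_{i-1})^{1/(\alpha-1)}.$$
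So (4) holds with $\beta=\min_i(q_i-q_{i-1})^{1/(\alpha-1)}$, which tends to $1$ as $\alpha\to\infty$. A factor valid for all $\alpha$ and $K$ is thus at least $1+\theta\kappa_n$, for every $\theta<1$ and every $n\ge2$. $\square$

## 4 Conclusion

In the martingale problem with one horizon, ignorance of the utility function costs nothing. With $n$ horizons, the worst case over nonnegative floors costs exactly the fraction $(1-1/n)^n$ of the capital, and with all deterministic horizons it costs $1/e$. The last constant does not improve when the utility is a known power function, as long as its risk aversion may be arbitrarily large.

The construction is explicit on a finite grid, while in continuous time the universal martingale is obtained by compactness. We have not computed the least universal capital for particular floors, such as the geometric Brownian motion of [EKM06], where it may be below the worst-case bound.
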